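# Optimal Complexity of Convex Optimization with Linear Equality Constraints under Flatness of the Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much flatness of the Lagrangian can accelerate proximal methods for minimizing a nonsmooth convex function $F$ subject to $Ax=b$. Flatness is described by a sequence of condition numbers, one for each dyadic sublevel set. We consider deterministic methods that know these numbers, and we prove dimension-free upper and lower bounds that match up to universal constants once the numbers exceed a universal threshold. When flatness is measured in the space of residuals, the complexity is a truncated $\ell_1$ norm of the sequence. When $F$ is finite and flatness is measured in the space of variables, it is a truncated $\ell_2$ norm.

Three consequences follow. First, if $F$ is finite near the solution and $A$ has full row rank, the Flatness condition of order $\gamma$ gives objective error and constraint violation $O(1/k^\gamma)$ after $k$ primal-dual steps, and this exponent is optimal. Second, for every coercive $F$ and almost every feasible $b$, one method attains $O(1/k^2)$ without smoothness or strong convexity. Third, for two convex sets with an interior common point, the optimal dependence of projection methods on the accuracy is $\sqrt{\log(1/\varepsilon)}$, until the classical finite-termination bound takes over.

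## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^N}\Big\{F(x)=\sum_{i=1}^m f^i(x^i)\ \Big|\ Ax=b\Big\},\tag{1}$$
where $m\ge1$ and each $f^i$ is proper, closed and convex. We assume that the Lagrangian $\mathcal L(x,\lambda)=F(x)+\langle\lambda,Ax-b\rangle$ has a saddle point $(x^*,\lambda^*)$. With $F^*=F(x^*)$, the *Lagrangian gap* is
$$G(x)=F(x)-F^*+\langle\lambda^*,Ax-b\rangle\ge0 .$$

Ishii and Narushima [1] proposed a Flatness condition on $G$ as a replacement for smoothness and strong convexity in the analysis of accelerated primal-dual methods. This raises a complexity question. What is the best rate that flatness allows when an iteration may use only the proximal maps of the blocks and linear algebra with $A$? We answer it for general flatness profiles.

### 1.1. Applications

Basis pursuit, nuclear norm minimization and robust principal component analysis have the form (1) with a coercive, nonsmooth $F$. Their Lagrangians typically have a kink at the solution. Their optimal value, however, is twice differentiable at almost every feasible $b$, and we show that this weaker kind of flatness already gives acceleration.

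A second example is to find a point of a closed convex set $C$ that satisfies $Ax=b$. Here $F=\operatorname{dist}(\cdot,C)$. If some solution lies in the interior of $C$, then $G$ vanishes on a ball, which is the extreme case of flatness.

### 1.2. Related works

#### 1.2.1. ADMM and its variants

Under convexity alone, $1/k$ is the optimal rate of ADMM-type and proximal splitting methods [4, 5]. Strong convexity gives $1/k^2$ [6, 7], and error bounds can be exploited by restarts [9, 10].

The result closest to our Theorem 1 is that of Wei, Yu, Ling and Neely [8]. Under a dual error bound with exponent $\beta$, they reach primal accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-2/(2+\beta)})$ steps. Our reduced flatness of order $\gamma>1$ corresponds to $\beta=1-1/\gamma$ with a unique multiplier. In that case we obtain $O(\varepsilon^{-(1-\beta)})$. For $\beta=1/2$ this improves $\varepsilon^{-4/5}$ to $\varepsilon^{-1/2}$.

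With subgradients alone, a quadratic upper bound around the minimizers gives only the rate $1/k$ [11].

#### 1.2.2. Dynamical system approach

Aujol, Dossal and Rondepierre [2] used flatness and growth to analyze the differential equation of Su, Boyd and Candès [3]. Ishii and Narushima [1] moved these conditions to the Lagrangian. The revised version of their paper proves a local $O(1/k^2)$ rate for a fully implicit scheme. Each step of that scheme solves a coupled subproblem whose penalty grows like $k^2$.

#### 1.2.3. Feasibility problems with an interior point

Let $\kappa$ be the initial distance divided by the radius of the interior ball. Relaxation methods of perceptron type terminate in $O(\kappa^2)$ steps (see [12]), and restarted accelerated methods need $O(\kappa\log(1/\varepsilon))$ steps [13]. For an explicit list of $n$ halfspaces, accelerated perceptrons need $O(\kappa\sqrt{\log n})$ steps [14, 15]. We know of no earlier $\sqrt{\log(1/\varepsilon)}$ bound for general convex sets.

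**Table 1.** Number of calls for fixed $\gamma>1$ and small $\varepsilon$.

| Assumption | One call | Calls | Study |
|---|---|---|---|
| Convexity | proximal map | $\Theta(\varepsilon^{-1})$ | [4, 5] |
| Dual error bound | proximal map | $\tilde O(\varepsilon^{-2\gamma/(3\gamma-1)})$ | [8] |
| Flatness | coupled subproblem | $O(\varepsilon^{-1/2})$, local | [1] |
| Reduced flatness | proximal map | $\Theta(\varepsilon^{-1/\gamma})$ | Theorems 1, 4 |
| $F$ finite, $G\le L\Vert x-x^*\Vert^\gamma$ | proximal map, value, subgradient | $\Theta(\sqrt\gamma\,R\,(L/\varepsilon)^{1/\gamma})$ | Theorems 2, 5 |

### 1.3. Motivations and contributions

Two obstacles stand between flatness and an optimal rate.

The first is infeasibility. When restarts have brought the gap down to $k^{-\gamma}$, the residual is still only bounded by $O(1/k)$, and it dominates the objective error. We remove it by solving problems with shifted right-hand sides on successively coarser sublevel sets and mixing their solutions. Correcting residuals in this way is familiar from iterative refinement, from Sherman's flow algorithms [16] and from the open mapping theorem for convex multifunctions [17]. Here flatness makes each correction cheaper than the last.

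The second is that restarts pay separately for each sublevel set. When the sets contain balls around a common point, a stopping test and a damped update let all stages share one distance budget. This turns a sum of condition numbers into a Euclidean norm.

Lower bounds show that each of the two norms is the true complexity of its class, even when $A$ is known and all linear algebra is free.

### 1.4. Organization of the paper

Section 2 defines the problem classes. Section 3 gives the algorithms, and Section 4 proves the lower bounds. Section 5 discusses the scope of the results.

## 2. Local geometry of convex functions

Norms are Euclidean and $B(x,r)$ is a closed ball. The symbol $\asymp$ means equality up to universal factors.

### 2.1. The Flatness condition

**Definition 1** ([1, 2]). The Lagrangian satisfies $\mathbf{H1}(\gamma)$, $\gamma\ge1$, at $(x^*,\lambda^*)$ if
$$\gamma\,G(x)\le\langle\zeta,x-x^*\rangle\qquad\text{for all }x\text{ near }x^*\text{ and all }\zeta\in\partial G(x).\tag{2}$$

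The formulation in [1] contains a free multiplier, which cancels and leaves (2). Suppose $F$ is finite near $x^*$. Then (2) says that $\theta^{-\gamma}G(x^*+\theta\xi)$ is nondecreasing in $\theta$ near $x^*$. Hence, as in [2], there are $L,\delta>0$ with
$$G(x)\le L\|x-x^*\|^\gamma\qquad\text{on }B(x^*,\delta).\tag{3}$$

### 2.2. Flatness profiles for constrained problems

A *profile* is a concave nondecreasing function $r:(0,\infty)\to(0,\infty)$. Every problem comes with a starting point $x_0$.

**Definition 2.**

(i) *Reduced flatness.* Problem (1) belongs to $\mathcal F_1(r,R,D)$ if $\|A\|\le1$ and some saddle point with $\|\lambda^*\|\le D$ has the following property. For all $v>0$ and $\|d\|\le r(v)$, there is $x\in B(x_0,R)$ with $Ax=b+d$ and $G(x)\le v$.

(ii) *Flatness.* Problem (1) belongs to $\mathcal F_2(r,R)$ if $F$ is finite and some saddle point with $\|x_0-x^*\|\le R$ satisfies $G\le v$ on $B(x^*,r(v))$ for all $v>0$.

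An *oracle call* at $(x,\tau)$ returns $\operatorname{prox}_{\tau F}(x)$ and $F(x)$. If $F$ is finite, it also returns a subgradient at $x$. Methods are deterministic and know $A$, $b$, $x_0$ and the parameters of the class. Complexity is the worst-case number of calls over all dimensions.

For an accuracy $\varepsilon>0$ put
$$v_j=2^j\varepsilon,\qquad r_j=r(v_j),\qquad\kappa_j=R/r_j .$$
Since $r(v)/v$ is nonincreasing,
$$r_j\le r_{j+1}\le2r_j.\tag{4}$$
For bounded $r$ let $J_D=\min\{j\ge0:v_j\ge Dr_j\}$. The two complexities will be
$$\mathcal N_1=\sum_{0\le j<J_D}\kappa_j,\qquad\mathcal N_2=\inf_{J\ge0}\Big\{\Big(\sum_{0\le j<J}\kappa_j^2\Big)^{1/2}+\kappa_J^2\Big\}.$$

**Lemma 1.**

(i) If $r(v)=(v/L)^{1/\gamma}$ and $\kappa=R(L/\varepsilon)^{1/\gamma}$, then $\mathcal N_2\asymp\min\{\kappa^2,\sqrt\gamma\,\kappa\}$. For the profile $\min\{(v/L)^{1/\gamma},\delta\}$ we have $\mathcal N_2\le2\sqrt\gamma\,\kappa+(R/\delta)^2$.

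(ii) If $r(v)=\rho+v$, $\kappa=R/\rho$ and $\varepsilon\le\rho/2$, then $\mathcal N_2\asymp\min\{\kappa^2,\kappa\sqrt{\log(\rho/\varepsilon)}\}$.

*Proof.* Let $t=\gamma$ in (i) and $t=\log_2(\rho/\varepsilon)$ in (ii). In both cases $\kappa_j\in[\kappa/2,\kappa]$ for $j\le t$. Treating $J\le t$ and $J>t$ separately gives the lower bounds.

The sum $\sum_{j\ge0}\kappa_j^2$ is at most $\frac43\gamma\kappa^2$ in (i) and at most $(t+3)\kappa^2$ in (ii). Taking $J=0$ or $J\to\infty$ gives the upper bounds. For the truncated profile, take the first $J$ with $r_J=\delta$. ∎

**Lemma 2.** Let $\|A\|\le1$. In each of the following cases, (1) belongs to $\mathcal F_1(r,R,D)$ with $r(v)=c\min\{v^{1/\gamma},1\}$ for some $c,R,D>0$.

(i) $\mathbf{H1}(\gamma)$ holds at a saddle point, $F$ is finite near $x^*$, and $A$ has full row rank.

(ii) $\gamma=2$, $F$ is coercive, and $b\in A(\operatorname{dom}F)$ lies outside a Lebesgue null set that depends only on $F$ and $A$.

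*Proof.* (i) Apply (3) at $x=x^*+A^\top(AA^\top)^{-1}d$.

(ii) The function $V(b')=\min\{F(x):Ax=b'\}$ is convex and finite on the convex set $A(\operatorname{dom}F)$, whose boundary is null. Alexandrov's theorem [20] says that a finite convex function on an open set has a second-order Taylor expansion at almost every point. Let $b$ be such an interior point and put $\lambda^*=-\nabla V(b)$.

Then $F(x)\ge V(Ax)\ge V(b)-\langle\lambda^*,Ax-b\rangle$, so $\lambda^*$ is a multiplier. For small $d$, a solution $x_d$ with right-hand side $b+d$ satisfies
$$G(x_d)=V(b+d)-V(b)+\langle\lambda^*,d\rangle=O(\|d\|^2).$$
These solutions are bounded because $F$ is coercive. ∎

## 3. Accelerated primal-dual algorithms

### 3.1. A shifted step and a cancellation rule

Let $f,g$ be proper closed convex functions and let $\|K\|\le1$. Given a step size $\tau>0$ and a shift $d$, one step maps $(z,u)$ to $(z^+,u^+)$ by
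$$\begin{aligned}x&=\operatorname{prox}_{\tau g}(z-\tau K^\top u),&y&=\operatorname{prox}_{\tau f}(Kx-d+\tau u),\\u^+&=u+(Kx-y-d)/\tau,&z^+&=x-\tau K^\top(u^+-u).\end{aligned}\tag{5}$$
This is a reordering of the primal-dual hybrid gradient step [6, 19]. For $K=I$ it is ADMM. Note that $u^+\in\partial f(y)$. The following estimate is standard.

**Lemma 3.** Fix any $u^*$ and put $g_*(x)=g(x)+\langle u^*,Kx\rangle$. For every $\tilde x\in\operatorname{dom}g$,
$$\begin{aligned}&\|z^+-\tilde x\|^2+\tau^2\|u^+-u^*\|^2+2\tau\big[g_*(x)-g_*(\tilde x)+\langle u^+-u^*,\,y+d-K\tilde x\rangle\big]\\&\qquad\le\|z-\tilde x\|^2+\tau^2\|u-u^*\|^2 .\end{aligned}$$

*Proof.* Put $X=x-\tilde x$, $P=u-u^*$ and $Q=u^+-u^*$. The optimality condition for $x$ gives
$$2\tau\,[g_*(x)-g_*(\tilde x)]\le\|z-\tilde x\|^2-\|X\|^2-2\tau\langle P,KX\rangle .$$
Since $\|K\|\le1$,
$$\|z^+-\tilde x\|^2\le\|X\|^2-2\tau\langle Q-P,KX\rangle+\tau^2\|Q-P\|^2 .$$
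Add these, substitute $KX=(y+d-K\tilde x)+\tau(Q-P)$, and use $\|Q-P\|^2-2\langle Q,Q-P\rangle=\|P\|^2-\|Q\|^2$. ∎

**Lemma 4** (Cancellation rule). Suppose that for $j=0,\dots,J$ in turn, a procedure receives $d_j$ with $\|d_j\|\le r_j/2$ and returns $s_j$ with $\|s_j-d_j\|\le r_j/16$. Set $d_0=0$, $c_0=1$ and
$$\sigma_j=\sum_{i\le j}c_is_i,\qquad c_{j+1}=\frac{2\|\sigma_j\|}{r_{j+1}},\qquad d_{j+1}=-\frac{\sigma_j}{c_{j+1}},$$
with $d_{j+1}=0$ if $\sigma_j=0$. Then
$$\sigma_j=c_j(s_j-d_j),\qquad\|\sigma_j\|\le8^{-j}r_0/16,\qquad c_j\le8^{-j}.$$

*Proof.* Each shift has norm $r_j/2$ or $0$. The identity follows from $\sigma_{j-1}=-c_jd_j$. It gives $\|\sigma_j\|\le c_jr_j/16=\|\sigma_{j-1}\|/8$ for $j\ge1$. The bound on $c_j$ then follows from $r_j\ge r_0$. ∎

### 3.2. Convergence under reduced flatness

In this subsection we use (5) with $g=F$, $K=A$, and $f$ the indicator of $\{b\}$. A step needs one proximal map of each block and products with $A$ and $A^\top$.

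**Lemma 5** (One stage). Let (1) belong to $\mathcal F_1(r,R,D)$. Let $\|d\|\le r_j/2$ and $\|u_0-\lambda^*\|\le8v_j/r_j$. Make $n=\lceil128\kappa_j\rceil$ steps from $(x_0,u_0)$ with $\tau=Rr_j/(8v_j)$. The averages $\bar x,\bar u$ of the $n$ new iterates satisfy
$$G(\bar x)\le2v_j,\qquad\|\bar u-\lambda^*\|\le4v_j/r_j,\qquad\|A\bar x-b-d\|\le r_j/16 .$$

*Proof.* Let $e$ be a unit vector with $\langle e,\bar u-\lambda^*\rangle=\|\bar u-\lambda^*\|$. Choose $\tilde x\in B(x_0,R)$ with $A\tilde x=b-r_je$ and $G(\tilde x)\le v_j$. Sum Lemma 3 with this $\tilde x$ and $u^*=\lambda^*$. With $t=n/\kappa_j\ge128$, convexity gives
$$\tau^2\|u_n-\lambda^*\|^2+2\tau n\Big[G(\bar x)+\frac{r_j}2\|\bar u-\lambda^*\|\Big]\le2R^2+2\tau nv_j=R^2\Big(2+\frac t4\Big).$$
The bracket is therefore at most $v_j(1+8/t)\le2v_j$. Moreover,
$$\|A\bar x-b-d\|=\frac{\tau\|u_n-u_0\|}n\le r_j\,\frac{1+\sqrt{2+t/4}}t\le\frac{r_j}{16}.\qquad∎$$

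**Theorem 1.** Let $r\le R$ and $\varepsilon<Dr(\varepsilon)$. On $\mathcal F_1(r,R,D)$, a method with $O(\mathcal N_1)$ steps (5) returns $\hat x$ with
$$G(\hat x)+D\|A\hat x-b\|\le\varepsilon .$$
In particular $|F(\hat x)-F^*|\le\varepsilon$ and $\|A\hat x-b\|\le\varepsilon/D$. The implied constant is universal.

*Proof.* Let $J=J_D\ge1$. Run the stages of Lemma 5 on the levels
$$J,\ J-1,\ \dots,\ 1,\ 0,\ 1,\ \dots,\ J .$$
The first stage starts with $u_0=0$, and each later stage starts with the previous $\bar u$. These starts are admissible, because $D\le v_J/r_J$ and, by (4), $v_j/r_j$ changes by at most a factor $2$ between adjacent levels.

Use $d=0$ on the way down. From level $0$ upward, choose the shifts by Lemma 4 with $s_j=A\bar x_j-b$. Return $\hat x=\sum_jc_j\bar x_j/\sum_jc_j$. Since $\sum_jc_j\ge1$,
$$G(\hat x)\le\sum_j8^{-j}\cdot2v_j\le\frac83\,\varepsilon,\qquad D\|A\hat x-b\|\le\frac{v_J}{r_J}\cdot\frac{8^{-J}r_0}{16}\le\frac\varepsilon{16}.$$
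As $1\le\kappa_J\le\kappa_{J-1}$, the number of steps is $O(\mathcal N_1)$.

Finally, run this method with $\varepsilon/4$ in place of $\varepsilon$. That adds two levels, whose condition numbers are at most $2\kappa_0$ and $4\kappa_0$. ∎

**Corollary 1.** For each $\gamma\ge1$ there is a method that uses no parameter other than $\gamma$ and the budget $k$, with the following property. It makes at most $k$ steps (5) and $\log_2k$ evaluations of $F$. On every problem covered by Lemma 2, its output satisfies
$$|F(\hat x_k)-F^*|+\|A\hat x_k-b\|=O(1/k^\gamma).$$
In particular, one method attains $O(1/k^2)$ for every coercive $F$, every $A$ with $\|A\|\le1$, and almost every feasible $b$. The constant depends on the problem.

*Proof.* For each integer $1\le i\le\log_2k$, apply Theorem 1 with
$$R=i,\qquad D=k,\qquad r(v)=\min\{v^{1/\gamma},1\}/i .$$
The length of a run is known in advance. Choose the smallest admissible $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ for which it is at most $2^{-i}k$, and skip $i$ if there is none. Return the output that minimizes $F(x)+k\|Ax-b\|$.

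By Lemma 2, one fixed $i$ gives valid parameters for all large $k$. For this $i$ we have $\mathcal N_1=O(\varepsilon^{-1/\gamma}+\log k)$, so its accuracy is $\varepsilon=O(k^{-\gamma})$. When $k\ge2\|\lambda^*\|$, the quantity $F(x)-F^*+k\|Ax-b\|$ lies between $\frac12$ and $\frac32$ times $G(x)+k\|Ax-b\|$. The returned point therefore has $G+k\|Ax-b\|\le3\varepsilon$. ∎

### 3.3. Convergence under flatness

Now let (1) belong to $\mathcal F_2(r,R)$. We use (5) with $f=F$, $K=I$, and $g$ the indicator of $\{Ax=b\}$. A step needs one proximal map of each block and one projection. After projecting $x_0$, we may assume that it is feasible.

Put $u^*=-A^\top\lambda^*$, so that $\partial G=\partial F-u^*$. For $u\in\partial F(y)$, apply the subgradient inequality at the point of $B(x^*,r_j)$ that maximizes $\langle u-u^*,\cdot\rangle$. For $\|d\|\le r_j/2$ this gives
$$\langle u-u^*,\,y+d-x^*\rangle\ge G(y)+\frac{r_j}2\|u-u^*\|-v_j.\tag{6}$$

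The coarsest level is handled by a perceptron-type argument and a majority rule in the manner of [18].

**Lemma 6** (Coarsest level). Each of the following can be computed with at most $64\kappa_J^2+1$ calls:

(a) a vector $u$ with $\|u-u^*\|\le12v_J/r_J$;

(b) for a given $\|d\|\le r_J/2$, a feasible $x$ with $G(x-d)\le v_J$.

*Proof.* Let $\Pi$ be the projector onto $\ker A$, and put $\eta=r_J/8$ and $n=\lfloor64\kappa_J^2\rfloor+1>R^2/\eta^2$. For $0\le i<n$ take $u_i\in\partial F(x_i-d)$ and set
$$x_{i+1}=x_i-\eta\,\Pi u_i/\|\Pi u_i\|,$$
or $x_{i+1}=x_i$ if $\Pi u_i=0$. Call $i$ *good* if $G(x_i-d)+\frac{r_J}4\|u_i-u^*\|\le v_J$, and *bad* otherwise.

For a bad index, (6) and $\Pi u^*=0$ give
$$\langle\Pi u_i,x_i-x^*\rangle>2\eta\|u_i-u^*\|\ge2\eta\|\Pi u_i\| .$$
So a bad step decreases $\|x_i-x^*\|^2$ by at least $3\eta^2$, and some index must be good. The difference $G(x_i-d)-F(x_i-d)$ does not depend on $i$. Hence the iterate with the least value $F(x_i-d)$ proves (b).

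For (a) take $d=0$. Then $\langle\Pi u_i,x_i-x^*\rangle\ge0$, so no step increases the squared distance by more than $\eta^2$. If $n'$ indices are bad, then $3n'-(n-n')<n$, so $n'<n/2$. Thus more than half of the $u_i$ lie within $4v_J/r_J$ of $u^*$. Choose a $u_i$ that has more than half of the list within $8v_J/r_J$ of it. Such a vector exists, and it satisfies (a). ∎

Fix $\Lambda>0$. A *damped stage* on level $j$ takes a pair $(z_0,u_0)$, a shift $\|d\|\le r_j/2$ and a weight $w\ge\Lambda/r_j^2$.

1. Make steps (5) with $\tau=\Lambda/v_j$. Stop at the first integer $n\ge w$ with $\tau\|u_n-u_0\|\le nr_j/16$.
2. Return the averages $\bar x,\bar y,\bar u$ and the point $z'=z_0+\frac wn(z_n-z_0)$.

**Lemma 7** (Damped stage). Put $E_i=r_j\|u_i-u^*\|/v_j$ and $\bar E=\frac1n\sum_{i=1}^nE_i$. The stage terminates with $\|\bar x-\bar y-d\|\le r_j/16$, and
$$\|z'-x^*\|^2\le\|z_0-x^*\|^2-\Lambda w\Big(\frac{2G(\bar y)}{v_j}+\bar E-2-\frac{E_0}8\Big),\tag{7}$$
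$$n\le1+2w+96\,w\,(\bar E+E_0).\tag{8}$$

*Proof.* Lemma 3 with $\tilde x=x^*$, together with (6), gives for every $n$
$$\|z_n-x^*\|^2+\tau^2\|u_n-u^*\|^2+\Lambda\sum_{i=1}^n\Big(\frac{2G(y_i)}{v_j}+E_i-2\Big)\le\|z_0-x^*\|^2+\tau^2\|u_0-u^*\|^2 .$$
Hence $\|u_n\|=O(\sqrt n)$, and the stage terminates. The residual bound follows from $\bar x-\bar y-d=\tau(u_n-u_0)/n$. At the stopping time,
$$\tau^2\big(\|u_0-u^*\|^2-\|u_n-u^*\|^2\big)\le2\tau^2\|u_0-u^*\|\,\|u_n-u_0\|\le n\Lambda E_0/8 .$$
Since $w/n\le1$, convexity of $G$ and of the squared norm now gives (7).

For (8), assume $n\ge\max\{2,2w\}$. There are at least $n/3$ integers $i\in[n/2,n)$, and the test failed at each of them. For such $i$,
$$E_i+E_0\ge\frac{r_j\|u_i-u_0\|}{v_j}>\frac{i\,r_j^2}{16\Lambda}\ge\frac n{32w}.$$
Summing gives $n(\bar E+E_0)\ge n^2/(96w)$. ∎

A single damped stage can be long or inaccurate. Inequality (7) charges both failures to the distance from $x^*$.

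**Theorem 2.** For every profile $r$ and all $R,\varepsilon>0$, a method with $O(1+\mathcal N_2)$ oracle calls and projections returns, on $\mathcal F_2(r,R)$, a point $\hat x$ with
$$A\hat x=b,\qquad F(\hat x)-F^*\le\varepsilon .$$
The implied constant is universal.

*Proof.* It suffices to reach accuracy $10\varepsilon$, since dividing $\varepsilon$ by $10$ multiplies each $\kappa_j$ by at most $10$.

*Parameters.* Let $M=\mathcal N_2+1$, and let $J$ be the first index with $\kappa_J^2\le M$. By the definition of $\mathcal N_2$, this index exists and $\sum_{j<J}\kappa_j^2\le M^2$. Each term of the sum exceeds $M$, so $J\le M$. If $J=0$, use Lemma 6(b) with $d=0$. Otherwise put
$$\Lambda=R^2/M,\qquad w_j=\kappa_j^2/M+2^{-j}M\qquad(0\le j<J).$$
Then $\Lambda/r_j^2\le w_j\le2M$ and $\sum_jw_j\le3M$.

*Algorithm.* Start from $z=x_0$ and the vector $u$ of Lemma 6(a). Run damped stages with weights $w_j$ on the levels
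$$J-1,\ \dots,\ 1,\ 0,\ 1,\ \dots,\ J-1,$$
passing $(z',\bar u)$ from each stage to the next. Use $d=0$ on the way down. From level $0$ upward, use Lemma 4 with $s_j=\bar x_j-\bar y_j$.

On level $J$, obtain $\bar x_J$ from Lemma 6(b) with shift $d_J$, and put $\bar y_J=\bar x_J-d_J$. Then $\sigma_J=0$, so
$$\hat x=\frac{\sum_jc_j\bar x_j}{\sum_jc_j}=\frac{\sum_jc_j\bar y_j}{\sum_jc_j}.$$
The first expression shows that $\hat x$ is feasible.

*Number of steps.* Let $X=\sum w\bar E$ and $Y=\sum wE_0$, with sums over all damped stages. By (4), the number
$$\frac{w_jr_j}{v_j}=\frac\Lambda{r_jv_j}+\frac{2^{-j}Mr_j}{v_j}$$
changes by at most a factor $4$ between adjacent levels. So $wE_0$ in any stage after the first is at most four times $w\bar E$ of the preceding stage. In the first stage $E_0\le24$. Therefore $Y\le4X+48M$. Summing (7) gives
$$2\sum\frac{w_jG(\bar y)}{v_j}+X\le\frac{R^2}\Lambda+2\cdot6M+\frac Y8\le19M+\frac X2.\tag{9}$$
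Thus $X\le38M$ and $Y\le200M$. By (8) and $J\le M$, the stages use $O(M)$ steps in total. The two uses of Lemma 6 also cost $O(M)$ calls.

*Accuracy.* Since $w_j/v_j\ge4^{-j}M/\varepsilon$, inequality (9) yields $\sum_{j<J}4^{-j}G(\bar y_j)\le9.5\,\varepsilon$. Hence
$$F(\hat x)-F^*=G(\hat x)\le\sum_{j\le J}8^{-j}G(\bar y_j)\le9.5\,\varepsilon+8^{-J}v_J\le10\,\varepsilon .\qquad∎$$

**Corollary 2** (Flatness and growth). Let $F$ be finite and let $X^*$ be the solution set. Suppose (3) holds at every solution with the same $L,\delta$. Suppose also that, for some $q\ge\gamma$ and $\mu>0$,
$$F(x)-F^*\ge\mu\operatorname{dist}(x,X^*)^q$$
for all feasible $x$ with $F(x)-F^*\le\varepsilon_0$. Given these constants and one such $x$, a feasible $\varepsilon$-optimal point is found in $O(\varepsilon^{1/q-1/\gamma})$ calls if $q>\gamma$, and in $O(\log(1/\varepsilon))$ calls if $q=\gamma$.

*Proof.* Apply Theorem 2 repeatedly, with accuracy $\varepsilon_i=2^{-i}\varepsilon_0$ and $R_i=(\varepsilon_{i-1}/\mu)^{1/q}$. By Lemma 1(i), run $i$ costs $O(1+\varepsilon_i^{1/q-1/\gamma})$ calls. Sum over $i$. ∎

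### 3.4. Feasibility problems with an interior point

For feasibility problems the multiplier is known to be zero. The stages can then be replaced by a single loop that normalizes the dual variable.

**Theorem 3.** Let $C_1,C_2$ be closed convex sets and let $\|K\|\le1$. Suppose $x^*\in C_1$, $B(Kx^*,\rho)\subset C_2$ and $\|x_0-x^*\|\le R$. Given $R$, $\rho$ and $k$, a method with $k$ projections onto each set returns $\hat x\in C_1$ with
$$\operatorname{dist}(K\hat x,C_2)\le\frac{R^2}{k\rho}\exp\Big(-\frac{k^2\rho^2}{2R^2+4k\rho^2}\Big).$$

*Proof.* Use (5) with $g$ and $f$ the indicators of $C_1$ and $C_2$, with $\tau=1$ and $d=0$, starting at $z=x_0$. Put $\ell=R^2/(k\rho)$. Step $i$ receives a multiplier $p_i$ and produces $x_i,y_i,u_i$. Set $p_1=0$, $c_1=1$ and
$$\theta_i=\|u_i\|/\ell,\qquad p_{i+1}=u_i/\theta_i,\qquad c_{i+1}=c_i\theta_i .$$
Return $\hat x=\sum c_ix_i/\sum c_i$.

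We have $Kx_i-y_i=u_i-p_i$ and $c_{i+1}p_{i+1}=c_iu_i$. Therefore $\sum_{i\le n}c_i(Kx_i-y_i)=c_nu_n$. If some $u_n$ vanishes, we stop there with an exact solution. Otherwise
$$\operatorname{dist}(K\hat x,C_2)\le\ell\,\theta^k,\qquad\theta=(\theta_1\cdots\theta_k)^{1/k}.$$

Since $u_i$ is normal to $C_2$ at $y_i$, we have $\langle u_i,y_i-Kx^*\rangle\ge\rho\|u_i\|$. Summing Lemma 3 with $u^*=0$ and $\tilde x=x^*$ gives
$$\sum_{i\le k}\big(\ell^2\theta_i^2+2\rho\ell\theta_i\big)\le R^2+k\ell^2 .$$
Let $s=k\rho^2/R^2=\rho/\ell$. The arithmetic-geometric mean inequality gives $\theta^2+2s\theta\le1+s$. Hence $\theta\le1$ and $\theta^2\le1-s/(1+2s)$, which proves the claim. ∎

## 4. Lower bounds

We use chain functions and a resisting oracle, as in [5, 18]. The new feature is that the chain has one block for each sublevel set, and these blocks must be crossed in order.

Write points of $\mathbb R^{2n}$ as $\omega=(\alpha_1,\beta_1,\dots,\alpha_n,\beta_n)$. Let $\pi_i$ set all pairs after the $i$-th to zero. A *chain function* is a finite convex $\Phi$ with $\Phi\circ\pi_i\le\Phi$ for $1\le i\le n$.

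Take $N=4n+2$, $A=[\,0\ \ I_{2n+1}]$, $b=0$ and $x_0=0$. Given orthonormal vectors $\xi_0,\dots,\xi_n\in\ker A$ and $\eta_1,\dots,\eta_{n-1}\in(\ker A)^\perp$, define $\omega=U^\top x$ by
$$\alpha_1=\langle\xi_0,x\rangle,\quad\beta_i=\frac{\langle\xi_i+\eta_i,x\rangle}{\sqrt2},\quad\alpha_{i+1}=\frac{\langle\xi_i-\eta_i,x\rangle}{\sqrt2}\quad(i<n),\quad\beta_n=\langle\xi_n,x\rangle .$$
Then $U$ has orthonormal columns, and
$$\|(\alpha_{i+1}-\beta_i)_{i<n}\|\le\sqrt2\,\|Ax\|.\tag{10}$$
Conversely, $U\omega$ is feasible whenever $\alpha_{i+1}=\beta_i$ for all $i<n$.

**Lemma 8.** Let $\Phi$ be a chain function. For every deterministic method with fewer than $n$ calls, there is $U$ such that its output on $F=\Phi\circ U^\top$ has $\beta_n=0$.

*Proof.* Let $\omega=\pi_i\omega$. Applying $\pi_i$ increases neither $\Phi$ nor the distance to $\omega$, so $\operatorname{prox}_{\tau\Phi}(\omega)$ is fixed by $\pi_i$. If $\zeta\in\partial\Phi(\omega)$, then
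$$\Phi(\omega')\ge\Phi(\pi_i\omega')\ge\Phi(\omega)+\langle\pi_i\zeta,\omega'-\omega\rangle .$$
So the subgradient of least norm, which the oracle will return, is also fixed by $\pi_i$. In addition, $\partial F(x)=U\partial\Phi(U^\top x)$ and
$$\operatorname{prox}_{\tau F}(x)=x+U\big(\operatorname{prox}_{\tau\Phi}(U^\top x)-U^\top x\big).$$

We may assume that the method makes exactly $n-1$ calls, and we regard its output as query $n$. Fix $\xi_0$. When query $i$ arrives, choose $\xi_i$, and also $\eta_i$ if $i<n$, orthogonal to all earlier vectors and all queries so far. The dimensions allow this.

The image of query $i$ under $U^\top$ is then fixed by $\pi_i$. Its answer involves only vectors already chosen, so all answers are consistent with the final $U$. The output is orthogonal to $\xi_n$. ∎

In both constructions, $\{1,\dots,n\}$ is divided into consecutive blocks $I_0,\dots,I_{J-1}$ of sizes $k_j$. We write $t_j$ for the first $\alpha$-coordinate of block $j$, and put $t_J=\alpha_{n+1}:=\beta_n$.

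**Theorem 4.** Let $r\le R/400$ and $\varepsilon<Dr(\varepsilon)$. Every deterministic method that guarantees $F(\hat x)-F^*\le\varepsilon$ and $\|A\hat x-b\|\le\varepsilon/D$ on $\mathcal F_1(r,R,D)$ needs at least $\mathcal N_1/800$ calls.

*Proof.* Let $J=J_D$ and $k_j=\lfloor\kappa_j/400\rfloor\ge1$. Then $n=\sum_{j<J}k_j\ge\mathcal N_1/800$. Put $\theta_i=1-1/(8k_j)$ for $i\in I_j$, and $h=\frac{12}5\sqrt{Rr_0}$. Define the chain function
$$\Phi(\omega)=\max\Big\{\frac{2\varepsilon}h|\alpha_1-h|,\ \max_{0\le j<J}\frac{v_j}{2r_j}\big\|(\beta_i-\theta_i\alpha_i)_{i\in I_j}\big\|\Big\}.$$
It vanishes at the point $\omega^*$ given by $\alpha_1=h$ and $\alpha_{i+1}=\beta_i=\theta_i\alpha_i$. So $(U\omega^*,0)$ is a saddle point and $G=F$. Since the $k_j$ are nonincreasing, $\|\omega^*\|^2\le16k_0h^2\le R^2/4$.

*Membership in the class.* Let $\|d\|\le r(v)$ and identify $d$ with $A^\top d$. Put $d_i'=-\sqrt2\langle\eta_i,d\rangle$ for $i<n$ and $d_n'=0$. Perturb $\omega^*$ by the rule $\Delta\alpha_1=0$, $\Delta\alpha_{i+1}=\Delta\beta_i+d_i'$, where for $i\in I_j$
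$$\Delta\beta_i=\begin{cases}-d_i'&\text{if }v_j\le v,\\ \theta_i\,\Delta\alpha_i&\text{if }v_j>v.\end{cases}$$

Blocks with $v_j\le v$ come first, and on them $\Delta\alpha_i=0$. Their terms in $\Phi$ are at most $\frac{v_j}{2r_j}\sqrt2\,r(v)\le v$. All other terms vanish.

On the remaining blocks, $1-\theta_i\ge50\,r(v)/R$. The recursion gives $\|\Delta\alpha\|\le\sqrt2R/50$, and $\|\Delta\beta\|\le\|\Delta\alpha\|+\sqrt2R/400$. Let $d^\perp$ be the component of $d$ orthogonal to the $\eta_i$. Then $x=U(\omega^*+\Delta\omega)+d^\perp$ satisfies $Ax=d$, $F(x)\le v$ and $\|x\|\le R$.

*Accurate points have $\beta_n>0$.* Suppose $F(x)\le\varepsilon$ and $\|Ax\|\le\varepsilon/D$. Then $t_0\ge h/2$. For $j<J$ we have $\varepsilon/D\le2^{-j}r_j$, so (10) gives
$$\|(\alpha_{i+1}-\theta_i\alpha_i)_{i\in I_j}\|\le4\cdot2^{-j}r_j .$$
The product of the $\theta_i$ over a block is at least $7/8$. Also $\sqrt{k_j}\,r_j\le2^{j/2}\sqrt{Rr_0}/20$ by (4). Hence, when $t_j\ge0$,
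$$t_{j+1}\ge\tfrac78\,t_j-2^{-j/2}h/12 .$$
Since $\frac7{16}-\frac1{12}>\frac{\sqrt2}4$, induction gives $t_j\ge2^{-j/2}h/2$. Thus $\beta_n>0$, and Lemma 8 finishes the proof. ∎

**Theorem 5.** For every profile $r$ and all $R,\varepsilon>0$, every deterministic method that returns a feasible $\varepsilon$-optimal point on $\mathcal F_2(r,R)$ needs at least $\lfloor\mathcal N_2/1536\rfloor$ calls. The bound also holds on each of the following subclasses.

(a) For $r(v)=(v/L)^{1/\gamma}$: the problems that satisfy (2) for all $x$ and at every saddle point.

(b) For $r(v)=\rho+v$: the problems with $F=\operatorname{dist}(\cdot,C)$ and $B(x^*,\rho)\subset C$.

*Proof.* Let $M=\mathcal N_2/3$ and $n=\lfloor M/512\rfloor$, and assume $n\ge1$. The indices with $\kappa_j^2>M$ form an initial segment, possibly infinite. The sum of $\kappa_j^2$ over this segment exceeds $M^2$, since otherwise $\mathcal N_2\le2M$. Hence $\sum_j\lfloor\kappa_j^2/M\rfloor>M/2$. We can therefore choose $J$ and integers $1\le k_j\le\kappa_j^2/M$, $0\le j<J$, with sum $n$.

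Put $h=16R/\sqrt M$ and $\omega^*=(h,\dots,h)$, so that $\|\omega^*\|\le R$. Define
$$W_{-1}(\omega)=\frac{3h}4-\alpha_1,\qquad W_j(\omega)=\frac12\big\|(\alpha_i-\beta_i)_{i\in I_j}\big\|-\frac{t_j}{8\sqrt{k_j}}\quad(0\le j<J).$$
These functions are convex and $1$-Lipschitz. They satisfy $W_j(\omega^*)=-\rho_j$, where $\rho_{-1}=h/4$ and $\rho_j=h/(8\sqrt{k_j})$ for $j\ge0$. The choice of $k_j$ gives $\rho_j\ge2r_j$ for all $j\ge-1$. Let
$$\Phi(\omega)=\max_{-1\le j<J}\frac{2v_j}{\rho_j}\,W_j(\omega)_+ .$$
Applying $\pi_i$ either makes $W_j$ zero or does not increase it. So $\Phi$ is a chain function, and $(U\omega^*,0)$ is a saddle point.

*Membership in the class.* On $B(\omega^*,r(v))$ we have $W_j\le r(v)-\rho_j$. This is negative if $v\le v_j$. If $v>v_j$, then $r(v)\le r_jv/v_j\le\rho_jv/(2v_j)$. Thus $\Phi\le v$ on that ball.

*Accurate points have $\beta_n>0$.* Let $x$ be feasible with $F(x)\le\varepsilon$, so that $W_j\le2^{-j-1}\rho_j$. The case $j=-1$ gives $t_0\ge h/2$. For $j\ge0$, feasibility and the Cauchy–Schwarz inequality give
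$$t_j-t_{j+1}=\sum_{i\in I_j}(\alpha_i-\beta_i)\le\frac{t_j}4+2\sqrt{k_j}\,W_j\le\frac{t_j}4+\frac{2^{-j}h}8 .$$
By induction $t_j\ge2^{-j}h/2$, so $\beta_n>0$. Lemma 8 proves the bound. The same argument applies to any chain function $\tilde\Phi\ge\Phi$ that vanishes at $\omega^*$ and has the required profile.

(a) Let $Q(\omega)=\frac12\|(\alpha_1-h,\alpha_1-\beta_1,\dots,\alpha_n-\beta_n)\|$ and
$$\tilde\Phi=L\max\Big\{Q^\gamma,\ \max_j\big[(W_j+\rho_j)_+^\gamma-\rho_j^\gamma\big]\Big\}.$$
This is a chain function with $\tilde\Phi(\omega)\le L\|\omega-\omega^*\|^\gamma$. It dominates $\Phi$, because $L\rho_j^\gamma\ge2v_j$.

The functions $Q$ and $W_j+\rho_j$ are positively homogeneous about $\omega^*$. Hence $\tilde\Phi(\omega^*+\theta\xi)\le\theta^\gamma\tilde\Phi(\omega^*+\xi)$ for $0\le\theta\le1$. The subgradient inequality with $\theta\uparrow1$ gives (2).

The term $Q^\gamma$ forces $U^\top x=\omega^*$ at every solution. If $\gamma>1$, then $\nabla F=0$ at each solution, so the only multiplier is $0$. If $\gamma=1$, (2) always holds.

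(b) Here $2v_j/\rho_j\le1$, so $\Phi$ is $1$-Lipschitz. Its zero set $C_0$ contains $B(\omega^*,\rho)$ and is mapped into itself by each $\pi_i$. Take $\tilde\Phi=\operatorname{dist}(\cdot,C_0)$ and $C=\{x:U^\top x\in C_0\}$. ∎

An oracle call for $\operatorname{dist}(\cdot,C)$ is equivalent to one projection onto $C$. Theorems 2 and 5 and Lemma 1 therefore give the following.

**Corollary 3.** The following hold for deterministic methods whenever $\kappa$ exceeds a universal constant.

(i) Let $\kappa=R(L/\varepsilon)^{1/\gamma}$. Consider finite $F$ with $G(x)\le L\|x-x^*\|^\gamma$ for all $x$ and $\|x_0-x^*\|\le R$. Whether or not $\mathbf{H1}(\gamma)$ is also imposed, the complexity of finding a feasible $\varepsilon$-optimal point is
$$\asymp\min\{\kappa^2,\ \sqrt\gamma\,\kappa\},\qquad\text{uniformly in }\gamma\ge1 .$$

(ii) Let $\kappa=R/\rho$ and $\varepsilon\le\rho/2$. Consider closed convex sets $C$ that contain a ball of radius $\rho$ whose center satisfies $Ax=b$ and lies in $B(x_0,R)$. The number of projections onto $C$ needed to find $x$ with $Ax=b$ and $\operatorname{dist}(x,C)\le\varepsilon$ is
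$$\asymp\min\{\kappa^2,\ \kappa\sqrt{\log(\rho/\varepsilon)}\}.$$

**Remark 1.** Allowing infeasible outputs does not improve the exponent $\gamma$ under $\mathbf{H1}(\gamma)$. Apply Lemma 8 to $\Phi=LQ^\gamma$ with $h=R/\sqrt{2n}$. If $\beta_n=0$, then telescoping along the chain and using (10) gives $h\le\sqrt{2n}\,(2Q+\|Ax\|)$. So after fewer than $n$ calls, either $F(\hat x)-F^*\ge L(R/6n)^\gamma$ or $\|A\hat x-b\|\ge R/(6n)$.

## 5. Conclusions and discussions

Flatness of the Lagrangian can replace smoothness and strong convexity for methods with inexpensive steps, as Ishii and Narushima proposed. For objectives that are finite near the solution and constraints of full row rank, the optimal dimension-free exponent is $\gamma$. The rate $1/k^2$ is thus reached exactly when $\gamma\ge2$, and it is exceeded when $\gamma>2$, with no growth condition. For the exponent, it is enough that the optimal value be flat as a function of $b$ and that nearby problems have bounded solutions. Flatness in the variables gives a further gain, from an $\ell_1$ norm to an $\ell_2$ norm of the condition numbers.

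The lower bounds concern deterministic methods, in a dimension proportional to the number of calls. Apart from Corollary 1, the methods use the parameters of the class. The constants in Theorems 1 and 2 are large, and we make no claim about practical performance. Two questions remain open: whether randomization helps, and whether one method can attain $\mathcal N_2$ for all profiles without knowing them.
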